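# How many models can Schwarz's rule compare? Exact thresholds for Legendre and cosine exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract** Schwarz's rule selects the dimension of an exponential family on $[0,1]$ from a list $0,\dots,K$. We determine how long the list may be for a sample of size $n$. For the Legendre system and a density $\{x(1-x)\}^{a-1}f_0(x)$, with $a\ge1$ and $f_0$ smooth and positive, the critical length is an explicit multiple of $n^{2/(2a+1)}(\log n)^{(2a-1)/(2a+1)}$. For the uniform density it equals $(96n^2\log n)^{1/3}$. If $K\to\infty$ stays below the critical length by a fixed factor, the rule finds the true dimension when there is one, and the post model selection estimator of Fisher information is consistent whenever the information is finite. If $K$ exceeds it by a fixed factor and $K\le n^{9/10}$, the selected dimension is asymptotic to $K$. For the cosine system and uniform data the critical length is $2n-2n/\log n$, and the constant in the second term is sharp.

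**Keywords** Bayes information criterion · Exponential family · Fisher information · Data-driven smooth test · Constrained equilibrium measure

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $[0,1]$, and let $\mathcal M_0\subset\mathcal M_1\subset\cdots$ be the exponential families generated by an orthonormal system. The rule of Schwarz (1978) chooses one of $\mathcal M_0,\dots,\mathcal M_K$. It underlies the smooth test of Ledwina (1994) and the estimator of Fisher information $I_f=\int_0^1 (f')^2/f$ proposed by Mielniczuk and Wojtyś (2009). These procedures need no bandwidth, but they do need $K$, and one hopes that its choice is immaterial.

The available theory supports this hope for short lists. Haughton (1988) treats fixed $K$. For uniform data, Kallenberg and Ledwina (1995) allow $K=o((n/\log n)^{1/3})$ with the Legendre system and $K=o((n/\log n)^{1/2})$ with the cosine system. With the Legendre system, Mielniczuk and Wojtyś require $K=O(n^{\gamma})$, $\gamma<1/12$, and a density bounded away from zero. In some other order selection problems no bound is needed (Csiszár and Shields 2000; Gassiat and van Handel 2013). Here a bound is unavoidable, since the likelihood is unbounded in dimension $2n$. To our knowledge, the point at which the rule breaks down has not been determined.

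We find this point, and it is very different for the two systems. For uniform data it is

$$(96\,n^2\log n)^{1/3}\quad\text{(Legendre)},\qquad 2n-\frac{2n}{\log n}\quad\text{(cosine)}.$$

In the Legendre case we also obtain the exact threshold for smooth positive densities and for their products with $\{x(1-x)\}^{a-1}$, $a>1$. For these densities the estimator of a finite $I_f$ is consistent for growing lists up to any fixed fraction of the threshold.

In both systems the rule fails because the fitted density develops very narrow peaks at the observations. For the Legendre system this happens near the endpoints, where a polynomial can have more zeros than there are observations. For the cosine system it happens throughout the interval, because of random shortages of observations. The peak heights are then described by an optimal stopping problem in a Brownian environment, whose mean value we compute.

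The proofs use the constrained equilibrium problem of Rakhmanov (1996) and Dragnev and Saff (1997), and mixtures of arcsine laws as in Kuijlaars and Van Assche (1999). The growth of polynomials bounded on a deterministic grid was studied by Coppersmith and Rivlin (1992) and Adcock et al. (2019), and the scale $N$ in (12) below appears there.

Section 2 fixes notation and lists the classical tools. Section 3 contains the results and proofs, first for the Legendre system and then for the cosine system. Section 4 gives examples.

## 2 Preliminaries

### 2.1 Exponential families

Let $\Pi_k$ be the polynomials of degree at most $k$, and let $\mathcal T_k$ be the span of $\cos\pi jx$, $0\le j\le k$. The family $\mathcal M_k$ consists of the densities $e^p$ on $[0,1]$ with $p\in\Pi_k$ (Legendre system) or $p\in\mathcal T_k$ (cosine system). Put

$$\mathcal L_k=\sup_{e^p\in\mathcal M_k}\sum_{i=1}^n p(X_i).$$

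Almost surely, the supremum is attained for $k<2n$ and is infinite for $k\ge2n$.

Write $y=x(1-x)$. For the Legendre system we assume throughout that

$$f(x)=y^{a-1}f_0(x),\qquad a\ge1,\quad f_0\in C^\infty[0,1],\quad \min f_0>0. \tag{1}$$

Then $I_f<\infty$ exactly when $a=1$ or $a>2$. For the cosine system we assume $f\equiv1$.

### 2.2 Schwarz rule and the estimator of Fisher information

Let $\lambda=\log n$ and $L_k=\mathcal L_k-k\lambda/2$. Given a deterministic $K=K(n)$, let $S$ be the smallest maximizer of $L_k$ over $0\le k\le K$. If $e^{\hat p}$ is the maximum likelihood estimate in $\mathcal M_S$, the estimator of Mielniczuk and Wojtyś is

$$\hat I=\frac1n\sum_{i=1}^n\hat p'(X_i)^2 .$$

### 2.3 Notation and tools

Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. Positive constants $c,C$ may depend on $f$ and on fixed parameters. We take $n$ large, and "whp" means with probability tending to one. Let $\Omega_n$ be the event that the points $0,X_1,\dots,X_n,1$ are at least $n^{-3}$ apart and that

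$$\big|\sqrt{P_n(\Delta)}-\sqrt{P(\Delta)}\big|\le C\sqrt{\lambda/n}\quad\text{for all intervals }\Delta. \tag{2}$$

Union bounds and Bernstein's inequality show that $\Omega_n$ holds whp.

Put

$$J(p)=\sum_i p(X_i)-n\int(e^p-1)\,dP,\qquad \Lambda_k=\sup_{p\in\Pi_k}J(p).$$

Call $p$ *admissible* if $\int e^p\,dP=1$ and $\sum_i p(X_i)\ge0$. Optimizing the constant term shows that the supremum may be restricted to admissible $p$. We shall use

$$uv-(e^v-1-v)\le(1+u)\log(1+u)-u\le u^2,\qquad u\ge-1,\ v\in\mathbb R. \tag{3}$$

We use the polynomial inequalities of Bernstein and Markov and Jackson's theorem (DeVore and Lorentz 1993), and the Fejér–Riesz factorization. By Lukács's theorem (Szegő 1975, Theorem 1.21.1), any $q\in\Pi_k$ that is nonnegative on $[0,1]$ equals $w_1h_1^2+w_2h_2^2$, with $\deg h_j\le k/2$ and $w_j\in\{1,x,1-x,y\}$. Under (1), every $v\in\Pi_k$ satisfies

$$\|v\|_\infty^2\le Ck^{2a}\int v^2dP,\qquad \int (v')^2dP\le Ck^4\int v^2dP. \tag{4}$$

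See Szegő (1975, Theorem 7.32.2) and Mastroianni and Totik (2000), respectively. The angle $\phi\in[0,\pi]$ is defined by $x=(1-\cos\phi)/2$. Under (1), $dP\asymp\sin^{2a-1}\phi\,d\phi$.

## 3 Main results

Two lemmas serve both systems. The first is deterministic and bounds the height of a peak by a logarithmic potential.

**Lemma 1** *Let $P$ have density at least $cy^{a-1}$, and let $0,X_1,\dots,X_n,1$ be at least $n^{-6}$ apart. Let $1\le k<2n$ and $1\le D\le n$. Let $\sigma$ be a measure on $[0,1]$ of mass $k/2+O(D)$ such that*

$$\int\log|x-u|\,d\sigma(u)=\gamma+G(x),\qquad 0\le G\le G_*\le Cn .$$

*Suppose that $\sigma(\Delta)\le Cn|\Delta|^{1/2}$ and that a subset $Z$ of the sample satisfies*

$$|\#(Z\cap\Delta)-\sigma(\Delta)|\le CD \tag{5}$$

*for all intervals $\Delta$. Then on $[0,1]$:*

*(a) The polynomial $\omega(x)=\prod_{z\in Z}(x-z)$ satisfies $\operatorname{dist}(x,Z)e^{-CD\lambda}\le|\omega(x)|e^{-\gamma-G(x)}\le e^{CD\lambda}$.*

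*(b) If $\deg h\le k/2$, then $|h(x)|+|h'(x)|\le e^{G(x)+CD\lambda}\max_i|h(X_i)|$.*

*(c) If $p\in\Pi_k$ is admissible, then $\max p$ and $\log\|p\|_\infty$ are at most $C(G_*+D\lambda)$, and $p(X_i)\le G(X_i)+CD\lambda$ for all $i$.*

*Proof* Put

$$U(x)=\sum_{z\in Z}\log\max(|x-z|,n^{-6})=-\int_{n^{-6}}^1\#(Z\cap[x-u,x+u])\,\frac{du}u .$$

Replacing the count by $\sigma$ costs $O(D\lambda)$, and removing the truncation then costs $o(1)$. Hence $U=\gamma+G+O(D\lambda)$. Together with the separation of the observations, this gives (a). As $U$ is $n^7$-Lipschitz, $G$ varies by $O(D\lambda)$ on intervals of length $n^{-7}$.

For (b), add $O(D)$ observations to $Z$ so that $\#Z>k/2$. Then $|\omega'(z)|\ge e^{U(z)}\ge e^{\gamma-CD\lambda}$ for $z\in Z$. Both $\omega(x)/(x-z)$ and its derivative are bounded by $n^{13}e^{U(x)}$. Lagrange's interpolation formula gives (b).

For (c), let $M=\max p$ and $q=M-p=w_1h_1^2+w_2h_2^2$. Admissibility gives $q(X_i)\le nM$, so $|h_j(X_i)|\le n^4\sqrt M$. By (b), $\|q\|_\infty\le Me^{2G_*+CD\lambda}$. By Markov's inequality, $p\ge M-1$ on an interval of length $\delta=(2+2k^2\|q\|_\infty)^{-1}$. Thus $c\delta^ae^{M}\le1$, which yields the first two bounds.

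By (b) again, $\sqrt q$, the length of the vector $(\sqrt{w_1}h_1,\sqrt{w_2}h_2)$, is Lipschitz on $[X_i,X_i+n^{-7}]$ with constant $e^{G(X_i)+CD\lambda}$. If $p(X_i)\ge0$, then $q(X_i)\le M$. So $p\ge p(X_i)-1$ on a subinterval of length $e^{-G(X_i)-CD\lambda}$. The density of $P$ is at least $n^{-C}$ there, and $\int e^p\,dP=1$ gives the last bound. □

**Lemma 2** *Let $1\le k\le n$, and let $V$ be a $(k+1)$-dimensional subspace of $\Pi_{2k}$ or $\mathcal T_{2k}$. Let $Q\ge P$ be a finite measure with $\|v\|_\infty^2\le Cn\lambda^{-3}\int v^2dQ$ for $v\in V$. Define $g\in V$ by $\int vg\,dQ=(P_n-P)v$, $v\in V$. With probability at least $1-C/k$,*

$$\|g\|_\infty\le\tfrac14,\qquad n\int g^2dQ\le3k,\qquad |(P_n-P)v^2|\le\tfrac12\int v^2dQ\quad(v\in V). \tag{6}$$

*Proof* Let $e(x)$ be the vector of values of an orthonormal basis of $V\subset L^2(Q)$. Then $|e(x)|^2\le Cn\lambda^{-3}$, $Pee^T\le \mathrm{Id}$, and $g$ has coefficient vector $(P_n-P)e$. So $n\int g^2dQ$ has mean at most $k+1$ and variance at most $2(k+1)+Cn^{-1}P|e|^4\le Ck$. Chebyshev's inequality gives the second assertion.

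For fixed $x$, Bernstein's inequality bounds the probability of $|g(x)|>1/8$ by $2e^{-c\lambda^3}$. A grid of $O(k)$ points determines $\|g\|_\infty$ up to a factor 2, which gives the first assertion. The matrix Bernstein inequality (Tropp 2012) bounds the probability of $\|(P_n-P)ee^T\|>1/2$ by $2(k+1)e^{-c\lambda^3}$. □

If $Q=P$, then $J(v)=n\int\{gv-(e^v-1-v)\}dP$ on $V$. Hence (6) and (3) with $u=2g$ give

$$J(v)\le6k-\frac n2\int(e^v-1-v)\,dP,\qquad v\in V. \tag{7}$$

This applies to $V=\Pi_k$ when $k^{2a}\le n\lambda^{-3}$, by (4). For uniform data it applies to $V=\mathcal T_k$ when $k\le n\lambda^{-3}$.

We turn to the Legendre system. With $\mathrm B$ the beta function, put $d_j=f_0(j)\mathrm B(a,1/2)$ for $j=0,1$, and

$$A_f=\frac{2a-1}{8a(2a+1)}\sum_{j=0}^1(2d_j)^{-\frac2{2a-1}},\qquad E_k=A_fk^2\Big(\frac kn\Big)^{\frac2{2a-1}},$$

$$K_n^*=n^{\frac2{2a+1}}\Big(\frac{\log n}{2A_f}\Big)^{\frac{2a-1}{2a+1}}. \tag{8}$$

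Thus

$$E_k=\tfrac12k\lambda\,(k/K_n^*)^{(2a+1)/(2a-1)}. \tag{9}$$

**Theorem 1** *Consider the Legendre system, assume (1), and fix $\varepsilon\in(0,1)$.*

*(i) If $K\le(1-\varepsilon)K_n^*$, then $S\le n^{\delta+1/(2a+1)}$ whp for every $\delta>0$. If moreover $\mathcal M_{k_0}$ is the smallest family containing $f$ and $K\ge k_0$, then $S=k_0$ whp.*

*(ii) If $K\ge(1+\varepsilon)K_n^*$, then $S\ge(1-\delta)\min(K,n^{9/10})$ whp for every $\delta>0$.*

The proof rests on two further lemmas, which are proved after it.

**Lemma 3** *Assume (1).*

*(a) For every $\varepsilon>0$, whp $\Lambda_k\le20k+(1+\varepsilon)E_k$ for all $\sqrt\lambda\le k\le n^{9/10}$.*

*(b) If $K_n^*\le k\le n^{9/10}$, then on $\Omega_n$ there is $p\in\Pi_k$ with $\int_0^1(e^p-1)^+dx\le1/n$ and $\sum_ip(X_i)\ge(1-o(1))E_k$.*

**Lemma 4** *Assume (1). Let $b=a$ if $a>1$ and $b=3$ if $a=1$, and fix $\kappa\in(0,1)$. For large $m$ there is $q_m\in\Pi_m$ with $\log f\le q_m\le C$ and $\int_0^1(e^{q_m}-f)\le m^{\kappa-2b}$. If $I_f<\infty$, then also $\int(q_m'-f'/f)^2dP\to0$.*

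*Proof of Theorem 1* Put $M_k=L_k-\sum_iq_m(X_i)$. If $e^p\in\mathcal M_k$, then $v=p-q_m$ satisfies $\int e^v dP\le1$, so $\sum_iv(X_i)\le J(v)$. This gives the first inequality below. Normalizing $e^{q_m}$ gives the second:

$$M_k\le\Lambda_{\max(k,m)}-k\lambda/2,\qquad M_m\ge-nm^{\kappa-2b}-m\lambda/2. \tag{10}$$

Take $m=m_n=\lceil n^{1/(2b+1-\kappa)}\rceil$. Then $nm^{\kappa-2b}\le m=o(K_n^*)$.

(i) By Lemma 3(a) and (9), whp

$$\Lambda_k\le(1/2-\varepsilon/5)k\lambda\qquad\text{for }\sqrt\lambda\le k\le(1-\varepsilon)K_n^*. \tag{11}$$

Since $M_m\ge-m\lambda$, it follows that $S\le5m/\varepsilon$. As $\kappa$ is arbitrary, the first claim follows.

If $f\in\mathcal M_{k_0}$, then $\mathcal L_k-\mathcal L_{k_0}\le\Lambda_k$ for $k>k_0$. This is less than $(k-k_0)\lambda/2$, by (11) when $k\ge\sqrt\lambda$ and because $\Lambda_k\le C\sqrt\lambda$ for smaller $k$. The finitely many $k<k_0$ are excluded by the consistency of the rule for a fixed list (Mielniczuk and Wojtyś 2009, Theorem 1).

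(ii) Let $K'=\min(K,\lfloor n^{9/10}\rfloor)$ and $u=2E_{K'}/(K'\lambda)\ge1+\varepsilon$. Take $p$ from Lemma 3(b) with $k=K'$. Then $\int_0^1 e^{q_m+p}\le1+(m+C)/n$, and therefore

$$M_{K'}\ge\{u-1-o(u)\}K'\lambda/2 .$$

For all $k\le(1-\delta)K'$, (9), (10) and Lemma 3(a) give whp

$$M_k\le\{(1-\delta)(u-1)+o(u)\}K'\lambda/2 .$$

None of these $k$ can be selected. □

*Proof of Lemma 3* If $k^{2a}\le n\lambda^{-3}$, then (7) gives $\Lambda_k\le6k$ with probability at least $1-C/k$. Suppose now that $k^{2a}>n\lambda^{-3}$ and $k\le2n^{9/10}$, and work on $\Omega_n$. Put

$$s=(k/n)^{1/(2a-1)},\quad N=1+ks,\quad D=\lambda\sqrt N+Ns^2,\quad \rho=N\lambda^3/k. \tag{12}$$

Then $ks=ns^{2a}\ge\lambda^{-3}$, $\lambda^3s\le\rho\le2\lambda^6s$ and $E_k=A_f(ks)^2$. Since $k\ge n^c$ and $s\le n^{-c}$, we have $D=o(k)$ and, for every fixed $C$,

$$ND\lambda^C=o(k+E_k). \tag{13}$$

*Step 1: the measure.* For $0\le t\le k/(2n)$ define $\alpha_j(t)<1/2$ by $\alpha_j(1-\alpha_j)=(t/d_j)^{2/(2a-1)}$. Let $\mu_t$ be the arcsine law on $\Delta_t=[\alpha_0(t),1-\alpha_1(t)]$. Its potential is $\log(|\Delta_t|/4)+g_t$, where

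$$g_t(x)=2\operatorname{arsinh}\sqrt{\operatorname{dist}(x,\Delta_t)/|\Delta_t|}\le Cs .$$

For $k/(4n)\le\tau\le k/(2n)$ put $\sigma_\tau=n\int_0^\tau\mu_t\,dt$. Its potential is $\gamma_\tau+G_\tau$, where $G_\tau=n\int_0^\tau g_t\,dt\le CN$ vanishes on $\Delta_\tau$.

For $\alpha_0(t)<x\le1/2$, the density of $\mu_t$ is $(1+O(s^2))\pi^{-1}\{y-(t/d_0)^{2/(2a-1)}\}^{-1/2}$. Substituting $t=d_0(yu)^{a-1/2}$ gives, for $x\le 1/2$,

$$\frac{d\sigma_\tau}{n\,dP}(x)=(1+O(s^2))\,\frac{f_0(0)}{f_0(x)}\,\mathcal B\Big(\frac{(\tau/d_0)^{2/(2a-1)}}{y}\Big), \tag{14}$$

where $\mathcal B$ is the Beta$(a-\frac12,\frac12)$ distribution function. The case $x>1/2$ is symmetric.

The ratio (14) is at most $C\min\{1,(s^2/y)^{a-1/2}\}$, so $\sigma_\tau$ has Lebesgue density at most $Ck/s\le Cn$. The ratio equals $1+O(s^2)$ outside $\Delta_\tau$. It can exceed 1 only where $y\le Cs^2$, and then by at most $Cs^2$. Let $w$ be the minimum of the ratio and 1. Since $nP\{y\le Cs^2\}=O(N)$, the measures $\sigma_\tau$ and $nwP$ differ by $O(Ns^2)$ in total variation.

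Write $G=G_{k/(2n)}$. We have

$$n\int G\,dP=(1+O(s^2))\,n^2\sum_{j=0}^1 2f_0(j)\mathrm B(a,\tfrac32)\int_0^{k/(2n)}\Big(\frac t{d_j}\Big)^{\frac{2a+1}{2a-1}}dt=(1+O(s^2))E_k .$$

Each set $\{G>u\}$, $u>0$, consists of at most two intervals of probability $O(N/n)$. Integrating (2) over $u$ therefore gives

$$\sum_iG(X_i)=E_k+O(ND). \tag{15}$$

*Step 2: the nodes.* Let $F$ and $F_n$ be the distribution functions of $P$ and $P_n$, and put $\Phi(u)=n\int_0^{F^{-1}(u)}w\,dP$. We have $w\le C(s^2/y)^{a/2}$ and $F(1-F)\asymp y^a$. Hence

$$0\le\Phi'(u)\le\min\big\{n,\ Cns^a/\sqrt{u(1-u)}\big\}.$$

Put the $i$th order statistic in $Z$ when $\lfloor\Phi(i/n)\rfloor>\lfloor\Phi((i-1)/n)\rfloor$. Then $\#(Z\cap[0,x])=\lfloor\Phi(F_n(x))\rfloor$. By (2), $|\arcsin\sqrt{F_n}-\arcsin\sqrt F|\le C\sqrt{\lambda/n}$, so $|\Phi(F_n)-\Phi(F)|\le C\sqrt{N\lambda}$. Thus (5) holds for $\sigma_\tau$.

By (2) and (14), only $O(D)$ observations outside $\Delta_\tau$ are missing from $Z$. Add them. Lemma 1 now applies, with a constant $C_1$ in (5) that does not depend on $\tau$.

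*Step 3: a cutoff.* Let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $\lfloor k/4\rfloor$. The kernel $\mathrm{Ch}(1+\cos\phi-\cos\rho)^2$ is at most 1 for $\rho\le|\phi|\le\pi$, and at least $e^{ck\rho}$ for $|\phi|\le\rho/2$. Normalize it and convolve it with the indicator of $\{\operatorname{dist}(\phi,\pi\mathbb Z)\ge2\rho\}$. The result is a polynomial $\chi$ in $x$, of degree at most $k/2$, with $0\le\chi\le1$.

With $\eta=e^{-cN\lambda^3}$, we have $\chi\le\eta$ outside $B=\{\rho\le\phi\le\pi-\rho\}$, and $\chi\ge1-\eta$ for $3\rho\le\phi\le\pi-3\rho$. Note that $G=0$ on $B$ and that

$$n(P_n+P)(1-\chi)\le N\lambda^C. \tag{16}$$

*Step 4: the upper bound.* Take $V=\chi\Pi_k$ and $dQ=dP+\rho^{2a-1}1_{B^c}\,d\phi$. For $v\in V$,

$$\|v\|_\infty^2\le Ck\int v^2d\phi\le Ck\rho^{1-2a}\int v^2dQ\le Cn\lambda^{-3}\int v^2dQ ,$$

so Lemma 2 applies. Assume (6), and let $p\in\Pi_k$ be admissible. By Lemma 1(c), $|\chi p|\le\eta e^{CN\lambda^2}\le n^{-2}$ outside $B$. Hence, with $u=\chi(1+g)-1$,

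$$J(p)=\sum_i(1-\chi(X_i))p(X_i)+n\int\{up-(e^p-1-p)\}\,dP+o(1).$$

The sum is at most $\sum_iG(X_i)+ND\lambda^C$, by Lemma 1(c) and (16). The next term is at most $n\int u^2dP\le6k+2N\lambda^C$, by (3).

Together with (13) and (15), this gives $\Lambda_k\le7k+(1+o(1))E_k$ on $\Omega_n$, outside an event of probability $C/k$. Apply this on a geometric grid of values of $k$, starting at $\lceil\sqrt\lambda\rceil$ and with ratio close to 1. The exceptional probabilities sum to $o(1)$. Since $\Lambda_k$ increases with $k$, (a) follows.

*Step 5: the lower bound.* Now $ks\ge1$. Use Step 2 with $n\tau=k/2-C_1D$. Then $\#Z\le k/2$ and $0\le G-G_\tau\le D$. By Lemma 1(a), a constant multiple $h$ of $\omega$ satisfies

$$\operatorname{dist}(x,Z)e^{G(x)-C_2D\lambda}\le|h(x)|\le n^{-1}e^{G_\tau(x)} .$$

Every observation lies in $Z$ or in $\Delta_\tau$, so $|h(X_i)|\le1/n$.

A step of $1/k$ in $\phi$ that meets the support of $G$ moves $x$ by $O(s/k)$. As $G$ is, up to a constant, the potential of a density bounded by $Ck/s$, such a step changes $G$ by $O(\lambda)$. Jackson's theorem gives a polynomial $R$ of degree at most $k/2$ with

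$$G-CD\lambda\le R\le G-(C_2+1)D\lambda .$$

Since $\xi e^{-\xi^2d^2}\le\min(\xi,1/d)$ for $\xi,d>0$,

$$\int_0^1e^{R-h^2}\le e^{-D\lambda}\int_0^1\min\{e^{CN},1/\operatorname{dist}(x,Z)\}\,dx\le CnNe^{-D\lambda}=o(1/n).$$

Take $p=(1-\chi)R-h^2$. Then $p\le0$ on $B$ and $p\le R-h^2+1$ outside $B$. Since $\chi G\le C\eta N$, (16) gives $\sum_ip(X_i)\ge\sum_iG(X_i)-ND\lambda^C$. With (13) and (15), this proves (b). □

*Proof of Lemma 4* Let $\zeta\ge0$ be smooth, with $\zeta(0)=1$ and $\zeta=0$ on $[1,\infty)$. Put $\eta=m^{\kappa/(2b)-2}$ and

$$\psi=\log f_0+(a-1)\log\{y+\eta\zeta(y/\eta)\}.$$

Then $\log f\le\psi\le C$ and $\int(e^\psi-f)\le C\eta^b$. Moreover $|\psi'-f'/f|\le C(a-1)y^{-1}1_{\{y\le\eta\}}$, which tends to zero in $L^2(P)$ if $a=1$ or $a>2$.

The $j$th derivative of $\psi$ in $\phi$ is $O(\eta^{-j/2})$. By Jackson's theorem, its best approximation of degree $2^im$ has error at most $C_j(2^im^{\kappa/(4b)})^{-j}$. Take $j$ large and apply Markov's inequality to the differences of successive approximations. The approximation of degree $m$ and its derivative are then within $m^{-2b}$ of $\psi$ and $\psi'$. Adding $m^{-2b}$ to it gives $q_m$. □

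The same threshold governs the estimator of Fisher information.

**Theorem 2** *Consider the Legendre system, assume (1) and $I_f<\infty$, and fix $\varepsilon\in(0,1)$.*

*(i) If $K\to\infty$ and $K\le(1-\varepsilon)K_n^*$, then $\hat I\to I_f$ in probability.*

*(ii) If $a=1$ and $(1+\varepsilon)K_n^*\le K\le n^{9/10}$, then $\hat I\to\infty$ in probability.*

*Proof* (i) Here $b>2$. Choose $\kappa$ with $2\kappa<b-2$, and let $m=\min(K,m_n)$ and $k=\lceil5m/\varepsilon\rceil$. By the proof of Theorem 1, whp $v=\hat p-q_m\in\Pi_k$ and $J(v)\ge M_S\ge M_m$. Since $k^{2a}\le n\lambda^{-3}$, (7) and (10) give

$$\int(e^v-1-v)\,dP\le C(m^{\kappa-2b}+m\lambda/n)\le Cm^{2\kappa-2b}.$$

Let $\|\cdot\|$ be the norm of $L^2(P)$. From $e^v-1-v\ge v^2/(2+|v|)$ and (4),

$$\|v\|^2\le Cm^{2\kappa-2b}(1+m^a\|v\|).$$

Hence $\|v\|\le Cm^{2\kappa-b}$, and $\|v'\|\le Cm^{2+2\kappa-b}\to0$. By (6), $P_n(v')^2\to0$ in probability. By Lemma 4, so does $P_n(q_m'-f'/f)^2$. Since $P_n(f'/f)^2\to I_f$, the claim follows.

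(ii) Fix $A>0$, and use the objects from the proof of Lemma 3 with $k=K$. Suppose that $\hat I\le A$, that $S\ge K/2$, and that $\Omega_n$ and (6) hold. Lemma 1(b), applied with $2K$, gives $\|\hat p'\|_\infty\le e^{CN\lambda^2}$. So $v=\chi\hat p'\in V$ is uniformly $o(1)$ outside $B$, and (6) yields $\int v^2dQ\le2A+o(1)$. Therefore $\int_{1/4}^{3/4}(\hat p')^2$ is bounded. As $e^{\hat p}$ is a density, its supremum and variation on $[1/4,3/4]$ are bounded as well.

Let $w=\sin^{2j}\phi\,\cos(\lfloor K/4\rfloor\phi)$ with $j=\lceil\lambda^2\rceil$. Then $w\in\Pi_S$, and $|w|\le(3/4)^j$ outside $[1/4,3/4]$. The likelihood equations and an integration by parts give

$$|P_nw|=\Big|\int_0^1we^{\hat p}\Big|\le C_A/K .$$

But $w$ is nonrandom and bounded, $\operatorname{Var}w(X_1)\asymp1/\lambda$, and $K\ge n^{2/3}$. By the Berry–Esseen theorem, the last inequality has probability $o(1)$. Hence $\hat I>A$ whp. □

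We now consider the cosine system, for which the endpoints play no special role.

**Theorem 3** *Consider the cosine system with uniform data, and fix $\varepsilon\in(0,1)$.*

*(i) If $(2n-k)\lambda/(2n)\to u\in(0,\infty)$, then $\mathcal L_k/(n\lambda)\to1/u$ in probability.*

*(ii) If $K\le2n-(2+\varepsilon)n/\log n$, then $S=0$ whp.*

*(iii) If $K\ge2n-(2-\varepsilon)n/\log n$, then $S/n\to2$ in probability.*

Elements of $\mathcal T_m$ are polynomials in $t(x)=2\cos\pi x$. With $b_j=\sqrt2\cos\pi jx$ and $l(u)=\log|2\sin(\pi u/2)|$,

$$\log|t(x)-t(x')|=l(x-x')+l(x+x')=-\sum_{j\ge1}\frac{b_j(x)b_j(x')}j. \tag{17}$$

For $m<n$, let $e^{-\beta_m}$ be the smallest $L^2(P_n)$ norm of a monic polynomial in $t$ of degree $m$. Multiplication by the monic polynomial $2\cos\pi jx$ shows that

$$\beta_{m+j}\ge\beta_m-\log2. \tag{18}$$

The proof uses three lemmas, all for uniform data.

**Lemma 5** *Whp, $\mathcal L_k\le Ck\sqrt\lambda$ for all $1\le k\le n\lambda^{-2/3}$.*

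**Lemma 6** *If $n/2\le m\le n-n\lambda^{-2}$, then whp*

$$(1-o(1))\beta_m-o(\lambda)\le\mathcal L_{2m}/n\le(1+o(1))\beta_{m+1}+C\lambda^{1/5}.$$

**Lemma 7** *If $r/n\to0$ and $r/\sqrt n\to\infty$, then $r\beta_{n-r}/n\to1$ in probability.*

*Proof of Theorem 3* Part (i) follows from Lemmas 6 and 7 and the monotonicity of $\mathcal L_k$.

Let $k_1=2\lfloor n-n\lambda^{-1/4}\rfloor$. The same lemmas give $\mathcal L_{k_1}\le2n\lambda^{1/4}$ whp. With Lemma 5, this shows that whp $\mathcal L_k=o(k\lambda)$ uniformly in $1\le k\le k_1$.

For $k_1<k<2n$ the penalty is $(1+o(1))n\lambda$. In case (ii) it exceeds $\mathcal L_K\ge\mathcal L_k$ by a fixed factor, by (i). In case (iii), (i) gives a dimension $k\le K$ with $L_k>0$, so $k_1<S\le2n$. □

For the proofs of the lemmas we need a preliminary bound. Let $m_0=\lfloor n-n\lambda^{-2}\rfloor$, and divide $[0,1]$ into equal intervals $\Delta$ of length of order $\lambda^6/n$. On $\Omega_n$ each holds at least $m_0|\Delta|+1$ observations. So some subset of the sample satisfies (5) with $d\sigma=m_0\,dx$ and $D=\lambda^6$. The substitution $x\mapsto\sin^2(\pi x/2)$ turns $\mathcal T_k$ into $\Pi_k$ and $dx$ into the arcsine law, whose potential is constant. Lemma 1 with $G=0$ now gives

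$$\|h\|_\infty\le e^{C\lambda^7}\max_i|h(X_i)|,\qquad \max p\le C\lambda^7,\qquad\|p\|_\infty\le e^{C\lambda^7} \tag{19}$$

for $h\in\mathcal T_{m_0}$ and admissible $p\in\mathcal T_{2m_0}$.

*Proof of Lemma 5* For $k\le n\lambda^{-3}$, use (7) on a dyadic grid starting at $\lceil\sqrt\lambda\rceil$, together with monotonicity.

Let $k>n\lambda^{-3}$ and $j=\lceil\lambda^{2/5}\rceil$. Divide $[0,1]$ into intervals $\Delta$, each made of between $10\lambda$ and $30\lambda$ cells of length $1/n$. A given $\Delta$ has at most $2j$ occupied cells with probability at most $(30\lambda)^{2j}e^{-9\lambda}$. So whp each $\Delta$ contains $j$ observations at least $1/n$ apart. Interpolation at these points gives, for $q\in\mathcal T_k$,

$$\max_\Delta|q|\le(30\lambda)^j\sum_{X_i\in\Delta}|q(X_i)|+\frac{|\Delta|^j}{j!}\max_\Delta|q^{(j)}| .$$

Multiply by $|\Delta|$ and sum. Since $|\Delta|\max_\Delta|q^{(j)}|\le\int_\Delta(|q^{(j)}|+|\Delta||q^{(j+1)}|)$, Bernstein's inequality in $L^1$ bounds the sum of the remainders by $(C\lambda^{1/3})^{j+1}\|q\|_1/j!\le\|q\|_1/2$. Thus $\|q\|_1\le e^{\sqrt\lambda}P_n|q|$. Taking $q=\max p-p$ and using (19), we get $\|p\|_1\le e^{2\sqrt\lambda}$ for admissible $p$.

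To each $e^p\in\mathcal M_k$ with $\|p\|_1\le e^{2\sqrt\lambda}$ assign the integer vector $(\lfloor np(i/4k)/k\rfloor)_{i=0}^{4k}$. Its $\ell^1$ norm is at most $Cne^{2\sqrt\lambda}$, so at most $e^{Ck\sqrt\lambda}$ vectors occur. Two polynomials with the same vector differ by at most $2k/n$ everywhere. Fix one representative for each vector. For each representative, the probability that $\sum_ip(X_i)>u$ is at most $e^{-u}$. A union bound over the representatives and over $k$ completes the proof. □

*Proof of Lemma 6* Take $\ell\sim\lambda^{1/5}$ such that $n/\ell$ is an integer, and let $\lambda_1=\lambda/\log\lambda$. Whp every interval of length $1/n$ contains $O(\lambda_1)$ observations.

*Upper bound.* Let $p\in\mathcal T_{2m}$ be admissible and $M=\max p$. Write $1+M-p(x)=|H(e^{i\pi x})|^2$, where $H$ is a real polynomial of degree at most $2m$ without zeros in the closed unit disc. The real part of $e^{-i(m+1)\pi x}H(e^{i\pi x})$ is a polynomial in $t$ of degree $m+1$ with leading coefficient $H(0)/2$. Since $P_n|H|^2\le1+M$,

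$$\int_0^1\log|H(e^{i\pi x})|\,dx=\log|H(0)|\le\beta_{m+1}+C\log\lambda. \tag{20}$$

Let $\varrho=e^{-\ell/n}$ and $u_j=\log|H(\varrho e^{i\pi X_j})|$. For $|w|\le1$ and $\varrho\le\tau\le1/\varrho$,

$$\tau|1-\varrho w|^2-\varrho|1-\tau w|^2=(\tau-\varrho)(1-\tau\varrho|w|^2)\ge0 .$$

Factoring $H$, we get $|H(\tau z)|\le e^{2\ell}|H(\varrho z)|$ for $|z|=1$. The function $\log|H|$ is harmonic and nonnegative in the disc. Harnack's inequality and Cauchy's estimate therefore give

$$|H'(e^{i\pi x})|\le n\exp\{(1+C/\ell)u_j+2\ell\}\qquad\text{for }|x-X_j|\le1/n .$$

If $p(X_j)\ge0$, it follows that $p\ge p(X_j)-1$ on an adjacent interval of length $n^{-1}\exp\{-(1+C/\ell)u_j-C\ell\}$. With $\mu_j=\int_{|x-X_j|\le1/n}e^p$, we obtain for every $j$

$$p(X_j)\le(1+C/\ell)u_j+C\ell+\log(1+n\mu_j).$$

Since $\sum_j\mu_j\le C\lambda$, the logarithms sum to $O(n\log\lambda)$ by Jensen's inequality.

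By the Poisson formula, $\sum_ju_j=n\int_0^1\tilde f\log|H|$, where $\tilde f(x)$ is an average of $n$ independent variables with mean 1 and values in $[0,Cn/\ell]$. Bernstein's inequality gives $\mathbb E\int(\tilde f-1-\ell^{-1/4})^+\le Ce^{-c\sqrt\ell}$. As $0\le\log|H|\le C\lambda^7$ by (19), the upper bound follows from (20).

*Lower bound.* The orthonormal polynomial of degree $m$ in $L^2(P_n)$ has leading coefficient $e^{\beta_m}$ and simple zeros $t(z)$, $z\in(0,1)$. Any two of the $z$ are separated by an observation (Szegő 1975, Theorem 3.41.2). Hence $O(\lambda_1)$ of them lie in any interval of length $1/n$.

Let $\Gamma$ be the union of the sample and a grid of mesh $\lambda^{-3}/n$. Move the points $z$ one at a time, each to the nearest unoccupied point $z'$ of $\Gamma$. Then $|z-z'|\le\lambda^{-2}/n$. If $X_j$ is never occupied, then also $|z-z'|\le|z-X_j|$. By (17), the moves multiply the modulus of the polynomial at such an $X_j$ by at most

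$$\exp\Big(C\sum_z\frac{|z-z'|}{|z-X_j|}\Big)\le e^{C\lambda_1}.$$

After rescaling we have $h\in\mathcal T_m$, with distinct zeros in $\Gamma$, such that $P_nh^2\le1$ and $\int_0^1\log|h|\ge\beta_m-C\lambda_1$.

Put $\eta=\lambda^{-20}/n$ and $U(x)=\log|h(x+i\eta)|$. Then

$$\frac{e^{2U(x)}}{h(x)^2}=\prod_{z',\,\pm}\Big(1+\frac{\sinh^2(\pi\eta/2)}{\sin^2(\pi(x\pm z')/2)}\Big). \tag{21}$$

So $U\ge\log|h|$, and $U\le\log\|h\|_\infty+\pi m\eta\le C\lambda^7$ by (19). Up to sign, $U'$ is the conjugate function of $\partial U/\partial\eta$. The latter is a sum of Poisson kernels, with mean $\pi m$ and maximum at most $Cn\lambda^{21}$. The M. Riesz theorem, with an exponent close to 1, gives $\int_0^1|U'|\le Cn\lambda^{1/4}$.

Divide $[0,1]$ into blocks of length $\ell/n$. The *core* of a block is the part at distance at least $2\sqrt\ell/n$ from its ends. Call a block *good* if:

- it is neither the first nor the last block;
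- its core contains at least $\ell-\ell^{3/4}$ observations;
- the points of $\Gamma$ in it and its two neighbours are at least $\lambda^{-18}/n$ apart.

An interior block fails to be good with probability $O(\ell\lambda^{-15})$. So whp the proportion of blocks that are not good is at most $\lambda^{-10}$.

On good blocks, (21) gives $|h|\ge ce^U\min(1,d/\eta)$, where $d$ is the distance to the nearest zero. Hence $e^{U-h^2}\le\min\{e^{C\lambda^7},C\max(1,\eta/d)\}$ there. The integral of $e^{U-h^2}$ over the good blocks is thus at most $C(1+n\eta\lambda^7)\le C$.

Let $u_\Delta=\min_\Delta U^+$ for good blocks $\Delta$ and $u_\Delta=0$ otherwise. Consider the step function equal to $u_\Delta$ at the points of $\Delta$ at distance at least $\sqrt\ell/n$ from its ends, and zero elsewhere. Extend it evenly and periodically. Convolve it with a generalized Jackson kernel of degree at most $n$, whose fixed order is so large that its mass outside $[-\sqrt\ell/n,\sqrt\ell/n]$ is below $\lambda^{-10}$.

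The result $R\in\mathcal T_{2m}$ satisfies $0\le R\le u_\Delta+1$ on $\Delta$ and $R\ge u_\Delta-1$ on its core. Therefore $\int e^{R-h^2}\le C$, and

$$\mathcal L_{2m}\ge\sum_j(R-h^2)(X_j)-Cn\ge(1-o(1))\,\ell\sum_\Delta u_\Delta-Cn .$$

Finally,

$$\ell\sum_\Delta u_\Delta\ge n\int U^+-\ell\int|U'|-Cn\lambda^{-3}\ge n\beta_m-o(n\lambda).\qquad\square$$

*Proof of Lemma 7* Write $\theta=r/n$. For a parameter $\ell\ge1$ with $\ell=o(n)$, let $\varphi_i$ be the uniform density on $[X_i-\ell/n,X_i+\ell/n]$, reflected into $[0,1]$, and let $\varphi=\sum_i\varphi_i$. Write $\hat\nu_j=\int b_j\,d\nu$. Then $\hat\varphi_j=\varrho_jY_j$, where

$$Y_j=\sum_ib_j(X_i),\qquad\varrho_j=\frac{\sin(\pi j\ell/n)}{\pi j\ell/n}.$$

For real $r\in(0,n)$ define

$$\mathcal G(\nu)=\sum_{j\ge1}\frac{2\varrho_jY_j\hat\nu_j-\hat\nu_j^2}{j},\qquad\mathcal E(r)=\max\Big\{\mathcal G(\nu):0\le\nu\le\varphi,\ \int\nu=r\Big\}.$$

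The maximum is attained by weak compactness in $L^2$. We show that $\mathcal E'(r)\approx2n/r$, and that $\mathcal E(r)$ approximates twice the sum of the last $r$ of the $\beta_m$.

*Step 1: optimality conditions.* Let $\nu$ be the maximizer, and let $U$ be the potential of $\varphi-\nu$ for the kernel (17). It is continuous, it has mean zero, and $-2U$ is the gradient of $\mathcal G$ at $\nu$. Let $\gamma$ be the minimum of $U$ on the support of $\varphi-\nu$.

Moving mass shows that $U\le\gamma$ on the support of $\nu$. The maximum principle for logarithmic potentials, in the variable $t$, gives $U\ge\gamma$ everywhere. So $G=G_r=U-\gamma$ is nonnegative, vanishes on the support of $\nu$, and has integral $-\gamma$. By concavity, every bounded $\nu'\ge0$ of mass $r'$ satisfies

$$\mathcal G(\nu')\le\mathcal E(r)+2(r'-r)\int_0^1G_r. \tag{22}$$

In particular $\mathcal E$ is concave, with derivative $2\int G_r$ almost everywhere.

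*Step 2: optimal stopping.* Extend all functions evenly and 2-periodically. Let $W=-\sum_j\varrho_jY_jb_j/j$, and let $(\xi_u)_{u\ge0}$ be an auxiliary standard Cauchy process, with expectation $\mathbf E$. Its semigroup multiplies $b_j$ by $e^{-\pi ju}$. Since $G-W=\sum_j\hat\nu_jb_j/j-\gamma$, the process

$$(G-W)(x+\xi_u)-\pi\int_0^u\{r-\nu(x+\xi_v)\}\,dv$$

is a martingale. Optional stopping gives

$$G(x)=\sup_\tau\mathbf E\{W(x)-W(x+\xi_\tau)-\pi r\tau\}, \tag{23}$$

the supremum being over integrable stopping times. Indeed, the inequality $\ge$ follows from $G,\nu\ge0$. Equality holds at the entrance time of $\{G=0\}$, which is integrable because this closed periodic set has positive measure.

Define $\Psi(w)=\sup_\tau\mathbf E\{w(\xi_\tau)-\tau\}$ on the continuous functions with $w(z)=o(|z|^{3/4})$ at infinity, normed by $\|w\|=\sup|w(z)|/(1+|z|^{3/4})$. Dynkin's formula gives $\mathbf E(1-\cos v\xi_\tau)\le\min(2,|v|\mathbf E\tau)$. Integration against $|v|^{-7/4}dv$ yields $\mathbf E|\xi_\tau|^{3/4}\le C(\mathbf E\tau)^{3/4}$. Only stopping times with $\mathbf E\tau\le C(1+\|w\|)^4$ therefore matter. So $\Psi$ is locally Lipschitz and $|\Psi(w)|\le C(1+\|w\|)^4$.

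By Cauchy scaling, (23) reads

$$\theta G(x)=\pi\Psi(w_x),\qquad w_x(z)=\frac\theta\pi\Big\{W(x)-W\Big(x+\frac z{n\theta^2}\Big)\Big\}.$$

*Step 3: the Brownian limit.* Suppose that $n\theta^2\to\infty$ and $\ell\theta^2\to0$. We have $W(x)=\sum_i\{l_1(x-X_i)+l_1(x+X_i)\}$, where $l_1$ is the moving average of $l$ over half-width $\ell/n$. For $q\ge2$, the integral of $|l(u+v)-l(u)|^q$ over a period is at most $C_q|v|$. Consequently

$$n\int_0^2|l_1(u+v)-l_1(u)|^qdu\le C_q\min\{n|v|,(n|v|)^q\}.$$

Rosenthal's inequality gives $\mathbb E|w_x(z)-w_x(z')|^q\le C_q|z-z'|^{q/2}$. By Kolmogorov's criterion, applied on dyadic ranges of $z$, the $w_x$ are tight and $\|w_x\|$ has bounded moments of all orders, uniformly in $x$.

Parseval's identity in the sine basis gives

$$\sum_j\frac{\{b_j(x)-b_j(x')\}^2}{j^2}=\pi^2|x-x'|,\qquad x,x'\in[0,1].$$

The factors $\varrho_j$ change $W(x)$ by a variable of variance $O(\ell)$, which is negligible after multiplication by $\theta$. The sum of the third absolute moments of the summands of $w_x(z)$ is $O(\theta|z|)$. By Lyapunov's theorem, for distinct $x,x'\in(0,1)$ the pair $(w_x,w_{x'})$ converges in law to two independent two-sided standard Brownian motions. Computing two moments of $\int G_r$, we conclude that

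$$\frac rn\int_0^1G_r\to c_*\quad\text{in }L^2, \tag{24}$$

where $c_*$ is $\pi$ times the mean of $\Psi$ under Brownian motion. Since the sequence $r$ was arbitrary, (24) is uniform over any range of $r$ on which the two conditions hold uniformly.

*Step 4: $c_*=1$.* Take $\ell=1$ and $r=n^\alpha$ with $\alpha\in\{0.6,0.7\}$, and let $j_\pm=n^{2\alpha-1\pm\delta}$ for a small $\delta>0$. Bernstein's inequality on a grid of polynomial size shows that whp

$$\Big\|\sum_{j\le j_-}\varrho_jY_jb_j\Big\|_\infty\le C\sqrt{n\lambda j_-}<r,\qquad\Big\|\sum_{j>j_+}\frac{\varrho_jY_jb_j}j\Big\|_\infty\le C\Big(\sqrt{\frac{n\lambda}{j_+}}+\lambda^2\Big)=o\Big(\frac nr\Big).$$

Use (22) with $\nu'=r+\sum_{j\le j_-}\varrho_jY_jb_j$ for a lower bound. For an upper bound, maximize the terms $j\le j_+$ of $\mathcal G$ separately and bound the rest by the second estimate. This gives

$$\sum_{j\le j_-}\frac{\varrho_j^2Y_j^2}j\le\mathcal E(r)\le\sum_{j\le j_+}\frac{\varrho_j^2Y_j^2}j+o(n).$$

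The two sums have means $(1+o(1))n\log j_\pm$ and variances $O(n^2)$. Hence $\mathcal E(n^\alpha)=(2\alpha-1+o_P(1))n\lambda$. On the other hand, (24) and Step 1 give $\mathcal E(n^{0.7})-\mathcal E(n^{0.6})=(0.2c_*+o_P(1))n\lambda$. Thus $c_*=1$.

*Step 5: return to the $\beta_m$.* Let $r$ be as in the lemma and $\ell\asymp\theta^{-1/5}$. We claim that

$$2\sum_{m=n-r}^{n-1}\beta_m=\mathcal E(r)+o_P(n). \tag{25}$$

For an index set $A$ put $\Xi(A)=\sum_{i\ne j\in A}\log|t(X_i)-t(X_j)|$. Computing the Gram determinant of $1,t,\dots,t^{m-1}$ by Gram–Schmidt and by Cauchy–Binet gives

$$\exp\Big(-2\sum_{j<m}\beta_j\Big)=n^{-m}\sum_{\#A=m}e^{\Xi(A)} .$$

Since $\log\binom nr=o(n)$, the left side of (25) equals

$$\max_{\#H=r}\{\Xi(H^c)-\Xi(\{1,\dots,n\})+r\lambda\}+o(n). \tag{26}$$

Insert the factors $\varrho_j^2$ in the series (17). The kernel changes by at most $C\log(1+\ell^2/(n|x-x'|)^2)$. For each $i$, the sum of these changes over $j\ne i$ has second moment $O(\ell^2)$. Only pairs meeting $H$ enter (26). By the Cauchy–Schwarz inequality, the total change is $O_P(n\ell\sqrt\theta)=o_P(n)$, uniformly in $H$.

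On the diagonal the new kernel equals $-\lambda+O(1+\log\ell+|\log\sin\pi x|)$. Including the diagonal terms thus absorbs $r\lambda$, up to $o_P(n)$. Hence (26) equals $\max_H\mathcal F(\mu_H)+o_P(n)$, where

$$\mu_H=\sum_{i\in H}\delta_{X_i},\qquad\mathcal F(\mu)=\sum_j\frac{\varrho_j^2(2Y_j\hat\mu_j-\hat\mu_j^2)}j .$$

Now $\mathcal F(\mu_H)=\mathcal G(\sum_{i\in H}\varphi_i)\le\mathcal E(r)$, which proves one half of (25).

For the other half, let $\nu$ be the maximizer. Since $\mathbb E\int\varphi^3\le Cn^3$, we have $\|\nu\|_2\le(r\int\varphi^3)^{1/4}=O_P(n\theta^{1/4})$. Therefore

$$\mathcal G(\nu)-\mathcal F(\nu)\le2\|\nu\|_2\Big\{\sum_j\frac{(1-\varrho_j)^2Y_j^2}{j^2}\Big\}^{1/2}=O_P(n\theta^{1/4}\sqrt\ell)=o_P(n).$$

Give $X_i$ the weight $\int\varphi_i\nu/\varphi\in[0,1]$. The weights sum to $r$, and the resulting measure arises from $\nu$ by moving mass at most $\ell/n$. So the two cumulative functions are within $2\ell\|\nu\|_2/n=o_P(1)$ in $L^2$.

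Put $i$ in $H$ whenever the integer part of the cumulative weight increases at $X_i$. Then $\#H=r$, and the cumulative functions of $\mu_H$ and $\nu$ are within $1+o_P(1)$ in $L^2$. By Parseval's identity, the coefficients $e_j$ of $\mu_H-\nu$ satisfy $\sum e_j^2/j^2=O_P(1)$. Also $\sum\varrho_j^2Y_j^2=O_P(n^2/\ell)$ and $j\varrho_j^2\le Cn/\ell$. Thus

$$\mathcal F(\mu_H)-\mathcal F(\nu)=\sum_j\frac{\varrho_j^2\{2(Y_j-\hat\nu_j)e_j-e_j^2\}}j=O_P\Big(\frac n{\sqrt\ell}+n\theta^{1/4}\Big)=o_P(n).$$

This proves (25).

Finally, apply (25) to $r$ and to $r'=\lceil(1\pm\delta)r\rceil$, with the same $\ell$. By (24), $\mathcal E(r')-\mathcal E(r)=2n\log(1\pm\delta)+o_P(n)$. With (18), this gives

$$\frac{\log(1+\delta)}\delta-o_P(1)\le\frac{r\beta_{n-r}}n\le\frac{-\log(1-\delta)}\delta+o_P(1).$$

Let $\delta\to0$. □

The thresholds also determine when the data-driven smooth test has its usual null limit. Let $b_1,b_2,\dots$ be the orthonormal system in use and $T_k=n\sum_{j\le k}(P_nb_j)^2$. Let $S_1$ be the smallest maximizer of $L_k$ over $1\le k\le K$.

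**Corollary 1** *Let the data be uniform. If $K$ satisfies the condition of Theorem 1(i) (Legendre) or Theorem 3(ii) (cosine), then $T_{S_1}$ converges in law to $\chi_1^2$. If it satisfies the condition of Theorem 1(ii) or Theorem 3(iii), respectively, then $T_{S_1}\to\infty$ in probability.*

*Proof* In the first case the proofs above give $\mathcal L_k<(k-1)\lambda/2$ whp for all $2\le k\le K$, so $S_1=1$ whp. In the second case $S_1\to\infty$ in probability. For every fixed $k$ we then have $T_{S_1}\ge T_k$ whp, and $T_k$ converges in law to $\chi_k^2$. □

## 4 Examples

### 4.1 Densities from an exponential family

The uniform, truncated normal and one-parameter Legendre densities simulated by Mielniczuk and Wojtyś satisfy (1) with $a=1$. In this case (8) becomes

$$K_n^*=\Big(\frac{192\,n^2\log n}{f(0)^{-2}+f(1)^{-2}}\Big)^{1/3}.$$

For $k_0\le K\le(1-\varepsilon)K_n^*$ we have $S=k_0$ whp. Their central limit theorem for $\hat I$, proved for a fixed list, therefore holds throughout this range. By Theorem 2(ii), even consistency is lost at $K=\lceil(1+\varepsilon)K_n^*\rceil$.

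### 4.2 Beta densities

The Beta$(a,a)$ densities with $a\ge3$ appear in their simulations but fall outside their theorems. For these densities $2d_j=2^{2a}$, so

$$A_f=\frac{2a-1}{4a(2a+1)}\,2^{-4a/(2a-1)}.$$

Theorem 2(i) proves consistency of $\hat I$ for every $a>2$, provided $K\to\infty$ and $K\le(1-\varepsilon)K_n^*$. The exponent $2/(2a+1)$ in (8) tends to zero as $a$ grows. Hence no list of length $n^\gamma$, $\gamma>0$, stays below the threshold for all Beta densities.

### 4.3 Scope

All results are asymptotic and for a fixed density. The error terms contain powers of $\log n$, and we make no claim about the accuracy of the thresholds in small samples. We have not treated lists exactly at the threshold, nonuniform densities for the cosine system, or the behaviour of $\hat I$ above the threshold when $a>2$.
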